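\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\g}{\,|\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\md}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Higher-Order VarGrad: The Query Complexity of\\ Mass-Covering Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of black-box variational inference with mass-covering objectives, such as the inclusive Kullback-Leibler (KL) divergence, for models without a phase transition between the approximation and the posterior. Estimators based on importance weights need exponentially many samples in the dimension, even for factorised models. We assume that the log-variance loss is of order at most $D$, and the mean score is bounded, when the reference distribution is tempered with complex exponents. In our examples $D$ is proportional to the dimension. We prove that estimating a gradient component to accuracy $\varepsilon$ then takes $\Theta(D^k)$ evaluations of the model if $\rho^{k+1}<\varepsilon<\rho^k$, where $\rho<1$ is an explicit conformal invariant of the available reference distributions. The lower bound holds for all adaptive algorithms. The upper bound is attained by differentiating a combination of $k+1$ cumulants of the log-ratio, and for $k=1$ and samples from the approximation this is a multiple of the VarGrad estimator. We also find the sharp asymptotic exponents for minimising the inclusive KL over a mean-field family and for estimating the marginal likelihood. The latter takes $\exp\big((1+o(1))(\log D)^2/\log(1/\rho)\big)$ evaluations.
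\end{abstract}

\section{Introduction}

The divergences that can be used in variational inference (VI) are those whose gradients we can afford to estimate. Given a model $p(x,z)$ and a family $q_\phi(z)$, the usual choice is the exclusive divergence $\KL(q_\phi(z)\,\|\,p(z\g x))$. Its minimisers tend to be too narrow, which has motivated \emph{mass-covering} objectives \citep{bornschein2015,li2016,dieng2017,naesseth2020}. The main examples are the R\'enyi divergences
\begin{equation}\label{eq:renyi}
\mathcal R_\alpha(\phi)=\frac1{\alpha-1}\log\int p(z\g x)^\alpha q_\phi(z)^{1-\alpha}\,\md z,\qquad\alpha>0 .
\end{equation}
The limit $\alpha\to1$ is the inclusive divergence $\KL(p(z\g x)\,\|\,q_\phi(z))$, and $\alpha=2$ is equivalent to the $\chi^2$-divergence.

The two kinds of objective behave very differently in high dimensions. \citet{richter2020} showed that a low-variance estimator for the exclusive KL, called VarGrad, results from differentiating the \emph{log-variance loss}, the variance of $\log\frac{q_\phi(z)}{p(x,z)}$ under a reference distribution. They noted that the analogous loss for the $\chi^2$-divergence appears to scale badly, and they left the use of other reference distributions open. \citet{geffner2021a} proved that the standard unbiased estimators for mass-covering objectives have an exponentially small signal-to-noise ratio, even for factorised Gaussians. The standard biased estimators suffer from weight collapse and return solutions close to those of the exclusive KL \citep{geffner2021b,daudel2023}.

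In this paper, we ask what these objectives cost for the \emph{best} black-box algorithm. We answer the question for models that satisfy an analyticity condition along the tempering path from $q_\phi$ to the posterior. No algorithm is told anything about the structure of the model.

We first extend the log-variance loss to a \emph{cumulant loss} of order $k$. Its gradient estimator uses no importance weights and no normalising constant, and is implemented in the same way as VarGrad. As an estimator of a component of $\nabla_\phi\mathcal R_\alpha$ from $S$ samples, it has bias at most $\rho^{k+1}$ and variance $O(D^k/S)$. Here $D$ measures the size of the log-variance loss, and $\rho<1$ is explicit. Every fixed accuracy therefore has polynomial cost.

We then prove that this trade-off is optimal. The number of model evaluations needed for accuracy $\varepsilon$ is
\[
\Theta(D^k)\qquad\text{whenever}\qquad\rho^{k+1}<\varepsilon<\rho^{k}
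\]
(Theorem~\ref{thm:grad}). The lower bound covers every algorithm that evaluates the model at points of its choice, including Markov chain and annealing methods. In particular, for budgets strictly between the orders $D$ and $D^2$, a rescaled VarGrad is asymptotically minimax for the gradient of \emph{each} of the divergences $\mathcal R_\alpha$. The theorem also gives the exact benefit of additional tempered reference distributions. Theorems~\ref{thm:opt} and~\ref{thm:ev} treat the optimisation problem itself and the marginal likelihood.

In Section~\ref{sec:examples}, we verify the analyticity condition for Gaussian and chain-structured models. We also show that the cost becomes exponential if the bound on the mean score is imposed only for real exponents.

\section{Background}

In this section, we fix the notation and express both kinds of gradient through a single function of one variable.

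We fix $\phi$ and a coordinate $i$, write $q=q_\phi$, and assume that $q$ and $p(x,\cdot)$ are positive on the same set. The log-ratio and the score are
\[
f(z)=f_\phi(z)=\log\frac{q_\phi(z)}{p(x,z)},\qquad s(z)=\partial_{\phi_i}\log q_\phi(z).
\]
As usual, we assume that $\partial_{\phi_i}$ can be exchanged with integrals, so that $\E_q[s]=0$. The log-variance loss with reference $r$ is $\mathcal L_r=\frac12\Var_r(f_\phi)$. Differentiating it with $r$ held fixed, and then setting $r=q$, gives $\Cov_q(f,s)$, which is the derivative of the exclusive KL. VarGrad is the derivative of the corresponding sample variance \citep{richter2020}. It coincides with the leave-one-out estimator of \citet{salimans2014} and \citet{kool2019}.

The \emph{tempered references} are
\[
r_\beta(z)=\frac{q(z)e^{-\beta f(z)}}{M(\beta)},\qquad M(\beta)=\E_q\big[e^{-\beta f}\big].
\]
Thus $r_0=q$, $r_1$ is the posterior, and $M(1)=p(x)$. We define
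\begin{equation}\label{eq:VG}
V(\beta)=\frac{M''(\beta)}{M(\beta)}-\frac{M'(\beta)^2}{M(\beta)^2},\qquad
G(\beta)=\frac{\E_q[s\,e^{-\beta f}]}{M(\beta)} .
\end{equation}
For real $\beta$ we have $V(\beta)=2\mathcal L_{r_\beta}$ and $G(\beta)=\E_{r_\beta}[s]$. Direct differentiation gives
\[
\partial_{\phi_i}\KL(q_\phi(z)\,\|\,p(z\g x))=-G'(0),\qquad \partial_{\phi_i}\mathcal R_\alpha(\phi)=-G(\alpha).
\]
So VarGrad measures the slope of $G$ at the origin, whereas a mass-covering objective needs the value of $G$ elsewhere. Importance sampling estimates the numerator and denominator of $G(\alpha)$ separately, which takes about $\exp\KL(r_\alpha\|q)$ samples \citep{chatterjee2018}. Since $\KL(r_\alpha\|q)=\int_0^\alpha\beta V(\beta)\,\md\beta$, this is exponential in the log-variance loss.

\section{The Cumulant Loss and its Connection to VarGrad}

In this section, we introduce the model class and the loss (Section~\ref{sec:loss}), and derive the gradient estimator from the loss (Section~\ref{sec:estimator}).

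\subsection{The Cumulant Loss}\label{sec:loss}

Let $\Omega\subset\mathbb C$ be a bounded convex open set that is symmetric about the real axis and contains $[0,1]$ and $\alpha$. The formulas in Eq.~\eqref{eq:VG} also make sense for complex $\beta$.

\begin{defn}\label{def:regular}
A model is \emph{$(\Omega,D)$-regular} for $q$ and $s$ if $M(\beta)<\infty$ and $\E_{r_\beta}[s^4]\le1$ for all real $\beta\in\Omega$, and
\[
M(\beta)\ne0,\qquad|V(\beta)|\le D,\qquad|G(\beta)|\le1\qquad\text{for all }\beta\in\Omega .
\]
\end{defn}

The constant $1$ only fixes the scale of the parameter $\phi_i$. We think of $\Omega$ as fixed and of the integer $D$ as large. Uniform bounds of this kind are the standard way of expressing the absence of a phase transition \citep{dobrushin1987}. They allow the KL divergences between $q$ and the posterior to be of order $D$.

We suppose that samples are available from $r_{\beta_0},\dots,r_{\beta_m}$, where $\beta_0=0$ and the $\beta_l$ are distinct real points of $\Omega\setminus\{\alpha\}$. The basic case is $m=0$, in which we only sample from $q$. For real $\gamma\in\Omega$, let $\psi_\gamma$ be the conformal map from $\Omega$ onto the unit disc with $\psi_\gamma(\gamma)=0$ and $\psi_\gamma'(\gamma)>0$. Put
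\begin{equation}\label{eq:rho}
B(\beta)=\prod_{l=0}^m\psi_{\beta_l}(\beta),\qquad\rho=|B(\alpha)|\in(0,1).
\end{equation}
For an order $k\ge1$, we define the weights
\begin{equation}\label{eq:weights}
w_{lj}=-\Res_{\beta=\beta_l}\ (\beta-\beta_l)^j\left(\frac{B(\alpha)}{B(\beta)}\right)^{k+1}\frac{\psi_\alpha'(\beta)}{\psi_\alpha(\beta)},\qquad0\le l\le m,\quad0\le j\le k .
\end{equation}
They do not depend on the model. They come from the classical theory of optimal recovery of bounded analytic functions \citep{osipenko1976}, which we use in the following form.

\begin{lemma}\label{lem:recovery}
The weights are real, and $|w_{lj}|\le C^k$ with $C$ depending only on $\Omega$, $\alpha$ and the $\beta_l$. For every bounded holomorphic function $F$ on $\Omega$,
\[
\Big|F(\alpha)-\sum_{l=0}^m\sum_{j=0}^kw_{lj}\frac{F^{(j)}(\beta_l)}{j!}\Big|\le\rho^{k+1}\sup_\Omega|F| .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:recovery}.\end{proof}

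\begin{defn}
Let $\kappa_n^r(f)$ be the $n$th cumulant of $f(z)$ for $z\sim r$. The \emph{cumulant loss} of order $k$ with references $r^0,\dots,r^m$ is
\begin{equation}\label{eq:loss}
\mathcal L^{(k)}(\phi)=\sum_{(l,j)\ne(0,0)}\frac{(-1)^{j+1}w_{lj}}{(j+1)!}\,\kappa_{j+1}^{r^l}(f_\phi).
\end{equation}
\end{defn}

For $m=0$ and $k=1$, this is $w_{01}$ times the log-variance loss. In general it can be negative, and we use it only through its gradient.

\begin{proposition}\label{prop:bias}
For an $(\Omega,D)$-regular model, differentiating with the references held fixed gives
\[
\Big|\,\partial_{\phi_i}\mathcal L^{(k)}(\phi)\big|_{r^l=r_{\beta_l}}-\partial_{\phi_i}\mathcal R_\alpha(\phi)\Big|\le\rho^{k+1}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:bias}.\end{proof}

\subsection{Derivation of the Gradient Estimator}\label{sec:estimator}

A variance is half the mean squared difference of two independent samples. \citet{good1975} extended this identity to all cumulants by replacing the signs $\pm1$ with roots of unity. If $\omega=e^{2\pi\mathrm i/n}$ and $z^{(1)},\dots,z^{(n)}$ are independent draws from $r$, then
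\begin{equation}\label{eq:good}
\kappa_n^r(f)=\frac1n\E[Y_n^n],\qquad Y_n=\sum_{a=1}^n\omega^af(z^{(a)}).
\end{equation}
For $n\ge2$, the marginal likelihood cancels from $Y_n$, because the powers of $\omega$ sum to zero. Given $S\ge n$ samples, let $\widehat\kappa_n$ be the average of $Y_n^n/n$ over all ordered $n$-tuples of distinct sample indices. This is Fisher's $k$-statistic. It is a real polynomial in the first $n$ power sums of the sampled log-ratios, so for fixed $n$ its cost is linear in $S$. Substituting it into Eq.~\eqref{eq:loss} and differentiating gives Algorithm~\ref{alg:main}. We write $\widehat g^{(k)}$ for the $i$th component of its output.

\begin{algorithm}[ht]
\caption{VarGrad of order $k$}\label{alg:main}
\begin{algorithmic}
\For{$l=0,\dots,m$}
\State Draw $z^{(1)},\dots,z^{(S)}$ independently from $r_{\beta_l}$ and apply \texttt{stop\_gradient} to them
\State Compute $\widehat\kappa_{l,1},\dots,\widehat\kappa_{l,k+1}$ from $f_\phi(z^{(1)}),\dots,f_\phi(z^{(S)})$
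\EndFor
\State $\widehat{\mathcal L}\gets\sum_{(l,j)\ne(0,0)}(-1)^{j+1}w_{lj}\,\widehat\kappa_{l,j+1}/(j+1)!$
\State \Return $\texttt{grad}(\widehat{\mathcal L})$
\end{algorithmic}
\end{algorithm}

\section{Analytical Results}

We bound the error of Algorithm~\ref{alg:main} in Section~\ref{sec:variance} and show that it is optimal in Section~\ref{sec:grad}. Section~\ref{sec:further} concerns optimisation and the marginal likelihood. Throughout, $\Omega$, $\alpha$ and $\beta_0,\dots,\beta_m$ are fixed, and constants may depend on them.

\subsection{Variance of the Estimator}\label{sec:variance}

\begin{proposition}\label{prop:variance}
There are constants $C$ and $D_0$ such that, for all $D\ge D_0$, $k\ge1$, $S\ge k+1$ and all $(\Omega,D)$-regular models,
\[
\big|\E[\widehat g^{(k)}]-\partial_{\phi_i}\mathcal R_\alpha(\phi)\big|\le\rho^{k+1},\qquad\Var\big(\widehat g^{(k)}\big)\le\frac{(CD)^k}{S}.
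\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:variance}.\end{proof}

\subsection{Query Complexity of the Gradient}\label{sec:grad}

A \emph{query} is either an evaluation of $p(x,z)$ at a chosen point $z$, or a fresh draw $z$ from a chosen reference $r_{\beta_l}$ together with the value $p(x,z)$. An algorithm knows the variational family, $\phi$, $\Omega$ and $D$. It may be randomised, adaptive and biased, and its computation is unrestricted.

Let $N_{\rm grad}(D,\varepsilon)$ be the least $N$ such that, for every variational family, $\phi$ and $i$, some algorithm with $N$ queries estimates $\partial_{\phi_i}\mathcal R_\alpha(\phi)$ to within $\varepsilon$, with probability at least $3/4$, on every $(\Omega,D)$-regular model. Our main result is the following.

\begin{theorem}\label{thm:grad}
Let $k\ge1$ and $\rho^{k+1}<\varepsilon<\rho^k$. There are constants $c,C>0$, which may depend on $\varepsilon$, such that
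\[
c\,D^k\le N_{\rm grad}(D,\varepsilon)\le C\,D^k
\]
for all sufficiently large $D$. VarGrad of order $k$ attains the upper bound. The lower bound already holds for the mean-field Bernoulli family on $\{\pm1\}^D$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:upper} and~\ref{app:lower}.\end{proof}

\begin{remark}[Optimality of VarGrad]
Let $m=0$. The estimator $\widehat g^{(1)}$ is VarGrad multiplied by $w_{01}$. Its root mean squared error is at most $\rho^2+o(1)$ as soon as $S/D\to\infty$. By Theorem~\ref{thm:grad}, any fixed accuracy below $\rho^2$ requires at least a constant times $D^2$ queries. Between these two budgets, no estimator designed for $\mathcal R_\alpha$ has a better asymptotic worst-case error than a multiple of the estimator designed for the exclusive KL.
\end{remark}

\begin{remark}[The value of a reference distribution]
By Eq.~\eqref{eq:rho}, adding the reference $r_\gamma$ multiplies $\rho$ by $|\psi_\gamma(\alpha)|$, the pseudo-hyperbolic distance between $\gamma$ and $\alpha$ in $\Omega$. For example, let $\Omega$ be the disc $|\beta|<2$ and let $\alpha=1$. With $q$ alone, $\rho=1/2$, and the error thresholds for budgets of order $D,D^2,D^3$ are $1/4,1/8,1/16$. Adding $r_{1/2}$ gives $\rho=1/7$ and the thresholds $1/49,1/343,1/2401$.
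\end{remark}

\subsection{Optimisation and the Marginal Likelihood}\label{sec:further}

We now take $\alpha=1$. A lower bound for gradients leaves open whether the objective can be minimised more cheaply by other means. The next result rules this out.

Consider the family $q_\phi(z)\propto e^{\phi^\top z}$ on $\{\pm1\}^D$, and the models that are $(\Omega,D)$-regular at $\phi=0$ for each of the scores $z_1,\dots,z_D$. Let $N_{\rm opt}(D,\varepsilon)$ be the least number of queries with which an algorithm can find $\widehat\phi$ satisfying
\[
\KL\big(p(z\g x)\,\|\,q_{\widehat\phi}(z)\big)\le\min_\phi\KL\big(p(z\g x)\,\|\,q_\phi(z)\big)+\varepsilon D,
\]
with probability at least $3/4$, on every such model.

\begin{theorem}\label{thm:opt}
As $\varepsilon\to0$, both the lower and the upper limit of $\log N_{\rm opt}(D,\varepsilon)/\log D$ for $D\to\infty$ are
\[
(1+o(1))\,\frac{\log(1/\varepsilon)}{2\log(1/\rho)} .
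\]
The upper bound needs only one call of Algorithm~\ref{alg:main}.
\end{theorem}
\begin{proof}See Appendices~\ref{app:upper} and~\ref{app:lower}.\end{proof}

Finally, define $N_{\rm ev}(D,\varepsilon)$ in the same way as $N_{\rm grad}(D,\varepsilon)$, but with $\log p(x)$ as the quantity to be estimated.

\begin{theorem}\label{thm:ev}
Let $m=0$ and fix $\varepsilon>0$. As $D\to\infty$,
\[
\log N_{\rm ev}(D,\varepsilon)=(1+o(1))\,\frac{(\log D)^2}{\log(1/\rho)} .
\]
The upper bound is attained, for a suitable $k$, by the following estimator based on independent samples from $q$:
\begin{equation}\label{eq:evidence}
\widehat K=-\widehat\kappa_1+\sum_{j=2}^k\frac{(-1)^jw_{0j}}{j!}\,\widehat\kappa_j .
\end{equation}
\end{theorem}
\begin{proof}See Appendices~\ref{app:upper} and~\ref{app:lower}.\end{proof}

\begin{remark}
The first term in Eq.~\eqref{eq:evidence} estimates the evidence lower bound, and the second is a multiple of the empirical log-variance loss. The theorem says that quasi-polynomially many log-ratios determine $p(x)$ to a small relative error. It also says that, on this class, no adaptive method improves the leading term of the exponent.
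\end{remark}

\section{Related Work}

The log-variance loss is due to \citet{nusken2021} and \citet{richter2020}, and we follow their device of differentiating with the reference held fixed. \citet{blessing2025} use the loss along a tempering path, and \citet{fawkes2026} construct related losses for $f$-divergences.

The exponential cost of importance weights is well understood \citep{bengtsson2008,chatterjee2018}, and so are its consequences for VI \citep{geffner2021a,geffner2021b,daudel2023}. \citet{block2026} study partition function estimation under a bound on an $f$-divergence. Under a KL bound alone, their sample size is exponential. These results concern particular estimators or classes without analyticity, so they are consistent with ours. In particular, our estimator has a controlled bias, unlike those analysed by \citet{geffner2021a}. Markov chain methods \citep{naesseth2020} avoid weight collapse when the chain mixes quickly. Annealing estimates partition functions at polynomial cost when samples are available at all temperatures \citep{kolmogorov2018}. Our lower bounds show that regularity alone does not provide either resource.

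Cumulant expansions of free energies go back at least to \citet{zwanzig1954}. \citet{hummer2001} studied estimators based on low-order sample cumulants, and \citet{bamler2017} used perturbative expansions in VI. The closest idea to our upper bounds is the interpolation method of \citet{barvinok2016}, which approximates a zero-free partition function from logarithmically many Taylor coefficients. There the coefficients are computed by enumeration from an explicit description of the model, whereas here they are estimated from samples. Theorem~\ref{thm:ev} shows that the quasi-polynomial cost familiar from that method is necessary in the black-box setting. Analytic continuation from inexact data is studied by \citet{demanet2019} and \citet{trefethen2020}. We are not aware of earlier matching bounds of the kind in Theorems~\ref{thm:grad}--\ref{thm:ev}.

Our lower bounds combine moment matching and Hermite expansions, as in \citet{cai2011}, with random energy models \citep{derrida1981} and a standard planting argument. Polynomial multiples of Gaussian transforms are classical examples in the theory of characteristic functions \citep{linnik1977}. The main new step is to realise nearly extremal functions for Lemma~\ref{lem:recovery} as the mean scores of actual models, while keeping those models as hard to distinguish as Proposition~\ref{prop:variance} permits.

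\section{Examples}\label{sec:examples}

\textbf{An exponential gain over importance weights.}
Let $q$ be uniform on $\{\pm1\}^D$ and $p(z\g x)\propto\exp(a\sum_iz_i)$, where $a=1/(2R)$ and $R=\sup_\Omega|\beta|>1$. Then $G(\beta)=\tanh(a\beta)$ and $V(\beta)=Da^2/\cosh^2(a\beta)$. Since $|a\beta|\le1/2$ on $\Omega$, the model is $(\Omega,D)$-regular. Every posterior mean equals $\tanh a$.

Put $t=\frac12\tanh a$. By Hoeffding's inequality, with probability at least $1-Se^{-Dt^2/2}$, each of $S$ samples from $q$ has a coordinate average below $t$. Every convex combination of the samples then misses the posterior means by at least $t$ on average. Self-normalised importance sampling therefore needs exponentially many samples, however its weights are truncated or smoothed. Algorithm~\ref{alg:main} reaches any fixed average error with polynomially many samples from the same $q$.

\medskip\noindent\textbf{Gaussians and chains.}
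Regularity does not require the approximation to be close to the posterior, nor the interactions to be weak.

\begin{proposition}\label{prop:examples}
For every $\Lambda\ge1$ there are $\delta,C>0$ such that the following models with $d$ latent variables are $(\Omega,Cd)$-regular for $q$ and $s/C$, where $\Omega$ is the open $\delta$-neighbourhood of $[0,1]$.
\begin{enumerate}
\item[(a)] We have $q=\mathcal N(0,I_d)$, the posterior is a centred Gaussian whose covariance has eigenvalues in $[1/\Lambda,\Lambda]$, and $s=z_az_b-\mathbf 1\{a=b\}$ is the score of an entry of the scale matrix.
\item[(b)] With respect to a product probability measure, $q$ and the posterior have densities proportional to $\exp\sum_{t=1}^da_t(z_{t-1},z_t)$ and $\exp\sum_{t=1}^da'_t(z_{t-1},z_t)$, where $z_0$ is fixed and $|a_t|,|a_t'|\le\Lambda$. The score depends on one pair $(z_{t-1},z_t)$ and satisfies $|s|\le1$.
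\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:examples}.\end{proof}

After whitening, case (a) is the Gaussian setting of \citet{geffner2021a} with bounded eigenvalues. Specialised algorithms are of course faster on both classes. Algorithm~\ref{alg:main} handles them knowing only $\Omega$.

\medskip\noindent\textbf{The role of complex exponents.}
A bound along the real tempering path is not enough.

\begin{proposition}\label{prop:real}
Let $m=0$, and weaken Definition~\ref{def:regular} by requiring $|G(\beta)|\le1$ only for real $\beta\in\Omega$. There is $c>0$ such that, for each $\varepsilon<1$, we then have $N_{\rm grad}(D,\varepsilon)\ge e^{cD}$ for all sufficiently large $D$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:real}.\end{proof}

\section{Conclusions}

We have shown that VarGrad is the first member of a sequence of estimators that is query-optimal for mass-covering VI on regular models. Each additional factor of $D$ in the budget pays for one more cumulant and multiplies the attainable error by exactly $\rho$.

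The results have limitations. The estimator needs a valid domain $\Omega$, and the exponents are large when $\Omega$ is thin. The lower bounds use unstructured models, so they do not restrict algorithms that exploit a known factorisation. We have not determined the complexity at the thresholds $\varepsilon=\rho^k$, and we have not evaluated the estimator empirically. Choosing $\Omega$ and $k$ from the samples is a natural next problem.

\clearpage
\appendix
\begin{center}{\huge Supplementary Material}\end{center}

\section{Proofs of the Upper Bounds}

We write $R=\sup_\Omega|\beta|$. The constants $c,C>0$ may change from line to line, and they do not depend on $D$, $k$, $n$ or $S$. By convexity and symmetry, $\re\beta\in\Omega$ whenever $\beta\in\Omega$. For a regular model, $M$ and $G$ are therefore holomorphic on $\Omega$. So is the branch $K=\log M$ with $K(0)=0$, and $K''=V$.

\subsection{Proof of Lemma~\ref{lem:recovery}}\label{app:recovery}

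Let $W=(B(\alpha)/B)^{k+1}\psi_\alpha'/\psi_\alpha$. It has a simple pole with residue $1$ at $\alpha$, a pole of order $k+1$ at each $\beta_l$, and no other poles. For $t<1$ close to $1$, the curve $\Gamma_t=\{|\psi_\alpha|=t\}$ surrounds all of them. The residue theorem gives
\[
\frac1{2\pi\mathrm i}\oint_{\Gamma_t}FW\,\md\beta=F(\alpha)-\sum_{l,j}w_{lj}\frac{F^{(j)}(\beta_l)}{j!}.
\]
On $\Gamma_t$, the form $\psi_\alpha'\,\md\beta/(2\pi\mathrm i\,\psi_\alpha)$ is a probability measure. Each $\psi_{\beta_l}\circ\psi_\alpha^{-1}$ is an automorphism of the disc, so $\min_{\Gamma_t}|B|\to1$ as $t\to1$. This proves the error bound.

By uniqueness of the conformal maps, $\psi_\gamma(\bar\beta)=\overline{\psi_\gamma(\beta)}$ for real $\gamma$, so the weights are real. Computing the residues in Eq.~\eqref{eq:weights} on small fixed circles gives $|w_{lj}|\le C^k$. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

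Let $n=j+1$ and $\omega=e^{2\pi\mathrm i/n}$. For a real $\beta\in\Omega$, draw $z^{(1)},\dots,z^{(n)}$ independently from $r_\beta$, and put $T_n=\partial_{\phi_i}Y_n=\sum_a\omega^as(z^{(a)})$. By Eq.~\eqref{eq:good}, the derivative of $\kappa_n$ with the reference held fixed is $\E[Y_n^jT_n]$. For small complex $t$, independence gives
\[
\E\big[T_ne^{-tY_n}\big]=\prod_{a=1}^n\frac{M(\beta+\omega^at)}{M(\beta)}\ \cdot\ \sum_{a=1}^n\omega^aG(\beta+\omega^at).
\]
The product is $1+O(t)$. Since $\sum_a\omega^{a(h+1)}$ vanishes for $0\le h<j$ and equals $n$ for $h=j$, the sum is $nG^{(j)}(\beta)t^j/j!+O(t^{j+1})$. Comparing coefficients of $t^j$, we obtain
\begin{equation}\label{eq:kernel}
\E[Y_n^jT_n]=(-1)^j(j+1)\,G^{(j)}(\beta).
\end{equation}
The derivative of Eq.~\eqref{eq:loss} is therefore $-\sum_{l,j}w_{lj}G^{(j)}(\beta_l)/j!$, where the term $(l,j)=(0,0)$ can be included because $G(0)=0$. Lemma~\ref{lem:recovery} with $F=G$ completes the proof. \qed

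\subsection{Proof of Proposition~\ref{prop:variance}}\label{app:variance}

The derivative of $\widehat\kappa_{j+1}$ is the U-statistic with kernel $Y_{j+1}^jT_{j+1}$. The bias bound thus follows from Eq.~\eqref{eq:kernel} as above.

Choose $\delta>0$ such that the discs of radius $\delta$ around the $\beta_l$ lie in $\Omega$, and let $D>\max(1,4/\delta^2)$. Under $r_{\beta_l}$, Taylor's theorem for $K$ gives $\E[e^{t(f-\E f)}]\le e^{Dt^2/2}$ for real $|t|<\delta$. For $n\ge2$, centring $f$ does not change $Y_n$. Hence $\E[e^{tU}]\le e^{nDt^2/2}$ for $U=\re Y_n$ and for $U=\im Y_n$. We use the inequality $|U|^{4n}\le(4n/(et))^{4n}(e^{tU}+e^{-tU})$ with $t=2/\sqrt D$ to obtain
\[
\E|U|^{4n}\le2\big(2n\sqrt{D/e}\big)^{4n},\qquad\text{and so}\qquad\|Y_n\|_{4n}\le3n\sqrt D .
\]
Also, $\|T_n\|_4\le n$. By H\"older's inequality and $(j+1)^j/j!\le e^j$,
\begin{equation}\label{eq:norms}
\Big\|\frac{Y_{j+1}^jT_{j+1}}{(j+1)!}\Big\|_2\le(9\sqrt D)^j\quad(j\ge0),\qquad
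\Big\|\frac{Y_j^j}{j\cdot j!}\Big\|_2\le(9\sqrt D)^j\quad(j\ge2).
\end{equation}
A U-statistic of degree $n$ has variance at most $n/S$ times the second moment of its kernel \citep{hoeffding1948}. Therefore
\[
\Var\big(\widehat g^{(k)}\big)^{1/2}\le\sqrt{\frac{k+1}S}\ \sum_{l,j}|w_{lj}|\,(9\sqrt D)^j\le\sqrt{\frac{(CD)^k}S}.\tag*{\qed}
\]

\subsection{Upper Bounds in Theorems~\ref{thm:grad}--\ref{thm:ev}}\label{app:upper}

\textbf{Theorem~\ref{thm:grad}.} Take $S=\lceil4(CD)^k/(\varepsilon-\rho^{k+1})^2\rceil$ in Proposition~\ref{prop:variance} and apply Chebyshev's inequality. The algorithm makes $(m+1)S$ queries.

\medskip\noindent\textbf{Theorem~\ref{thm:opt}.} Let $G_i$ be the function $G$ for the score $z_i$, so that $G_i(1)$ is the posterior mean of $z_i$. For a product distribution with means $\widehat G_i$, the excess inclusive KL, which we denote by $\mathcal E$, is the sum of the KL divergences between the marginals. Pinsker's inequality and $\KL\le\chi^2$ give
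\begin{equation}\label{eq:excess}
\frac12\sum_i\big(G_i(1)-\widehat G_i\big)^2\le\mathcal E\le\sum_i\frac{\big(G_i(1)-\widehat G_i\big)^2}{1-\widehat G_i^2}.
\end{equation}
By the Schwarz lemma, $|G_i(1)|\le\rho_0:=|\psi_0(1)|<1$. Run Algorithm~\ref{alg:main} at $\phi=0$, and let $\widehat G_i$ be the projection of minus its $i$th output onto $[-\rho_0,\rho_0]$. Then
\[
\E[\mathcal E]\le\frac D{1-\rho_0^2}\Big(\rho^{2k+2}+\frac{(CD)^k}S\Big).
\]
Take the least $k\ge1$ with $\rho^{2k+2}\le\varepsilon(1-\rho_0^2)/8$, and $S=\lceil8(CD)^k/(\varepsilon(1-\rho_0^2))\rceil$. By Markov's inequality, $\mathcal E\le\varepsilon D$ with probability at least $3/4$. The upper limit in the theorem is thus at most $k$, which has the stated asymptotics.

\medskip\noindent\textbf{Theorem~\ref{thm:ev}.} The function $F(\beta)=K(\beta)-\beta K'(0)$ satisfies $F(0)=F'(0)=0$ and $|F''|\le D$. Hence $|F|\le DR^2/2$ on $\Omega$. Moreover, $\log p(x)=-\kappa_1^q(f)+F(1)$, and $F^{(j)}(0)=(-1)^j\kappa_j^q(f)$ for $j\ge2$.

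By Lemma~\ref{lem:recovery}, the bias of $\widehat K$ is at most $\rho^{k+1}DR^2/2$. By Eq.~\eqref{eq:norms} and $\Var_q(f)\le D$, its variance is at most $(CD)^k/S$. It suffices to take $k=\lceil\log(DR^2/\varepsilon)/\log(1/\rho)\rceil$ and $S=\lceil16(CD)^k/\varepsilon^2\rceil$. \qed

\section{Proofs of the Lower Bounds}

We first construct nearly indistinguishable laws for the log-ratio. We then turn them into regular models, on which no query reveals more than one draw from such a law.

\subsection{Nearly Indistinguishable Laws}

\begin{lemma}\label{lem:poly}
For every $\eta\in(0,\rho)$ there is a real polynomial $P$ such that $P(\beta_l)=0$ for all $l$, $\max_{\overline\Omega}|P|<1$, and $P(\alpha)>\rho-\eta$.
\end{lemma}
\begin{proof}
For $0<t<1$, the function $B(t\beta)$ is holomorphic and bounded by $1$ on a neighbourhood of the convex set $\overline\Omega$. Applying Runge's theorem and letting $t\to1$, we find polynomials $P_j$ that converge pointwise to $B$ on $\Omega$ and satisfy $\limsup_j\max_{\overline\Omega}|P_j|\le1$. Averaging $P_j(\beta)$ with $\overline{P_j(\bar\beta)}$ makes the coefficients real. The Lagrange interpolant of $P_j$ at $\beta_0,\dots,\beta_m$ tends to zero uniformly on $\overline\Omega$. Subtract it, multiply by $(1-\eta/2)\operatorname{sign}B(\alpha)$, and take $j$ large.
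\end{proof}

Fix such a $P$. There is $\lambda<1$ with $|P|\le\lambda$ on a neighbourhood $\Omega'$ of $\overline\Omega$. Fix an integer $b\ge1$ with $\lambda+\lambda^{2b}<1$. From now on, constants may also depend on $P$ and $b$. For $k\ge1$, put
\[
u=P^k,\qquad Q_\pm=1\pm u+u^{2b}.
\]
Note that $Q_\pm(\beta_l)=1$ for all $l$.

For a law $\nu$ on $\R$, its \emph{transform} is $\beta\mapsto\int e^{\beta y}\nu(\md y)$, and its \emph{tilt} $\nu^{\beta}$ is the law proportional to $e^{\beta y}\nu(\md y)$. We write $\varphi_v$ for the density of $\mathcal N(0,v)$, and $H^2(\nu,\nu')=\int(\sqrt\nu-\sqrt{\nu'})^2$ for the squared Hellinger distance.

\begin{lemma}\label{lem:laws}
There is $C_0\ge1$ such that, for all $k\ge1$ and $v\ge C_0k^3$, the functions $Q_\pm(\beta)e^{v\beta^2/2}$ are the transforms of probability densities $\nu_\pm$, and
\[
H^2\big(\nu_+^{\beta_l},\nu_-^{\beta_l}\big)\le(C_0k/v)^k\qquad(0\le l\le m).
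\]
\end{lemma}
\begin{proof}
\emph{Step 1: a positivity criterion.} For a non-real $\zeta$, let $t=(\im\zeta)^{-2}$. The nonnegative function $|\zeta|^{-2}(y/t-\re\zeta)^2\varphi_t(y)$ has transform
\[
\frac{(\beta-\re\zeta)^2+1/t}{|\zeta|^2}\,e^{t\beta^2/2}=\Big(1-\frac\beta\zeta\Big)\Big(1-\frac\beta{\bar\zeta}\Big)e^{t\beta^2/2}.
\]
This equals $1$ at $\beta=0$, so the function is a probability density. Now let $Q$ be a nonconstant real polynomial with $Q(0)=1$ and no real zeros. Convolving these densities and a Gaussian shows that $Q(\beta)e^{v\beta^2/2}$ is the transform of a probability density whenever $v\ge\sum(\im\zeta)^{-2}$. The sum runs over the zeros of $Q$ in the upper half-plane, with multiplicity.

\emph{Step 2: the zeros.} Fix $\theta$ with $0<\theta<\min_{y\in\R}(1-|y|+y^{2b})$, and let $\widetilde Q_\pm=(Q_\pm-\theta)/(1-\theta)$. If $\widetilde Q_\pm(\zeta)=0$, then $P(\zeta)^k$ is a root of $1-\theta\pm y+y^{2b}$. These roots are non-real and do not depend on $k$. Hence $c\le|P(\zeta)|\le C$, and the inequality $|\sin k\vartheta|\le k|\sin\vartheta|$ gives $|\im P(\zeta)|\ge c/k$.

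The set $\{|P|\le C\}$ lies in a fixed disc around the origin, on which $P'$ is bounded. Since $P(\re\zeta)$ is real, it follows that $|\im\zeta|\ge c/k$. There are $2bk\deg P$ zeros, so Step~1 applies to $\widetilde Q_\pm$ for $v\ge Ck^3$. It yields densities $\widetilde\nu_\pm$, and we set
\[
\nu_\pm=\theta\varphi_v+(1-\theta)\widetilde\nu_\pm\ \ge\ \theta\varphi_v .
\]

\emph{Step 3: the distance.} Translate $\nu_\pm^{\beta_l}$ by $-v\beta_l$. As $Q_\pm(\beta_l)=1$, the resulting densities are again at least $\theta\varphi_v$, and their transforms are $Q_\pm(\beta_l+\beta)e^{v\beta^2/2}$. Since $P(\beta_l)=0$, we can write
\[
u(\beta_l+\beta)=\sum_{j=k}^{k\deg P}a_j\beta^j,\qquad\sum_j|a_j|\le C^k .
\]
The function $\beta^je^{v\beta^2/2}$ is the transform of $v^{-j/2}\mathrm{He}_j(y/\sqrt v)\varphi_v(y)$, where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. The two densities therefore differ by $2\varphi_v(y)\sum_ja_jv^{-j/2}\mathrm{He}_j(y/\sqrt v)$. For densities $\nu,\nu'\ge\theta\varphi_v$ we have $H^2(\nu,\nu')\le\int(\nu-\nu')^2/(4\theta\varphi_v)$. By orthogonality, for $v\ge k\deg P$,
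\[
H^2\big(\nu_+^{\beta_l},\nu_-^{\beta_l}\big)\le\frac1\theta\sum_ja_j^2\,\frac{j!}{v^j}\le\frac{C^{2k}}\theta\Big(\frac{k\deg P}v\Big)^k .
\]
A sufficiently large $C_0$ gives the claim.
\end{proof}

\subsection{Random Models}

Let $\sigma^2=\tau D$, where $\tau>0$ is a small constant chosen below. Let $k,n\ge1$ satisfy
\begin{equation}\label{eq:budget}
2C_0nk^3\le\sigma^2,\qquad\text{and put}\qquad h=(2C_0k/\sigma^2)^{k/2}.
\end{equation}
For $\xi\in\{\pm1\}^n$, let $\mu_\xi$ be the law with transform $e^{\sigma^2\beta^2/2}\prod_{i\le n}Q_{\xi_i}(\beta)$. It is a convolution of $n$ laws from Lemma~\ref{lem:laws}. We can give $n-1$ of them $v=C_0k^3$ and the remaining one, at any position we like, $v\ge\sigma^2/2$. Tilting commutes with convolution, and convolution with a common law does not increase $H$. By the triangle inequality,
\begin{equation}\label{eq:close}
H\big(\mu_\xi^{\beta_l},\mu_{\xi'}^{\beta_l}\big)\le\Delta h\qquad\text{if $\xi$ and $\xi'$ differ in at most $\Delta$ positions.}
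\end{equation}

We use the family $q_\phi\propto e^{\phi^\top z}$ on $\{\pm1\}^D$ at $\phi=0$. Thus $q$ is uniform and the scores are the $z_i$. Given a \emph{labelling} $z\mapsto\xi(z)$, draw $X(z)\sim\mu_{\xi(z)}$ independently for all $z$. Set $p(x,z)=2^{-D}e^{X(z)}$, so that $f=-X$.

Let $M_i(\beta)=\E_q[z_ie^{\beta X}]$ and $G_i=M_i/M$. Write $\overline M$ and $\overline M_i$ for the expectations of $M$ and $M_i$ over $X$, and put $\overline V=(\log\overline M)''$ and $\overline G_i=\overline M_i/\overline M$. We need two types of labelling.
\begin{itemize}
\item[(I)] For $\iota\in\{\pm1\}^n$, let $\xi(z)=(\iota_1z_1,\dots,\iota_nz_n)$. Then
\[
\overline M=e^{\sigma^2\beta^2/2}(1+u^{2b})^n,\qquad\overline G_i=\frac{\iota_iu}{1+u^{2b}}\quad(i\le n),\qquad\overline G_i=0\quad(i>n).
\]
\item[(II)] For $\iota\in\{\pm1\}$, let $\xi(z)=(\iota,\dots,\iota)$. Then $\overline M=e^{\sigma^2\beta^2/2}Q_\iota^n$ and $\overline G_i=0$.
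\end{itemize}
In the next two lemmas, $o(1)$ refers to $D\to\infty$ and is uniform over these labellings and over $k,n$ satisfying Eq.~\eqref{eq:budget}.

\begin{lemma}\label{lem:good}
If $\tau$ is small enough, the following event $\mathcal A$ has probability $1-o(1)$. The functions $M/\overline M-1$, $V-\overline V$ and $G_i-\overline G_i$ for $i\le D$ all have modulus at most $2^{-D/4}$ on $\Omega$, and the model is $(\Omega,D)$-regular for every score $z_i$.
\end{lemma}
\begin{proof}
On the disc $|\beta|\le2R+2$ we have $|Q_\pm|\le C^k$. Since $nk\le\sigma^2$, the transform of each $\mu_\xi$ is bounded there by $e^{C\sigma^2}$. For $|\beta|=R+1$, independence gives
\[
\E|M(\beta)-\overline M(\beta)|^2\le2^{-2D}\sum_z\E\big[e^{2\re(\beta)X(z)}\big]\le2^{-D}e^{C\sigma^2},
\]
and the same bound holds for each $M_i$. We apply Cauchy's integral formula on this circle. It shows that the expected suprema over $\Omega$ of $|M-\overline M|$, $|M'-\overline M'|$, $|M''-\overline M''|$ and $|M_i-\overline M_i|$ are at most $C2^{-D/2}e^{C\sigma^2}$. The constants do not depend on $\tau$. For small $\tau$, Markov's inequality and a union bound show that all $D+3$ suprema are at most $2^{-D/3}$ with probability $1-o(1)$.

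On $\Omega'$, the functions $Q_\pm$ and $1+u^{2b}$ stay within distance $\lambda+\lambda^{2b}<1$ of $1$, so their logarithms are bounded. For large $D$, the functions $1/\overline M$, $\overline M$, $\overline M'$, $\overline M''$ and $\overline M_i$ are therefore bounded by $e^{C\sigma^2}$ on $\Omega$. By Eq.~\eqref{eq:VG}, the differences in the statement are at most $2^{-D/3}e^{C\sigma^2}\le2^{-D/4}$ for small $\tau$. In particular, $M$ has no zeros in $\Omega$.

By Cauchy's estimates, $|\overline V|\le\sigma^2+Cn\le D/2$ on $\Omega$ for small $\tau$. Moreover, $|\overline G_i|\le\lambda/(1-\lambda^{2b})<1$ and $z_i^4=1$. Regularity follows for large $D$.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $\tau$ be small enough and $\log N=o(D)$. Consider two of the labellings above that differ in at most $\Delta$ positions at every $z$. For any algorithm with $N$ queries, the total variation distance between the laws of its output on the two random models is at most $\Delta h\sqrt{(m+2)N}+o(1)$.
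\end{lemma}
\begin{proof}
We give the algorithm, for free, a list $Z=(Z_{lt})$ of $N$ draws from each reference $r_{\beta_l}$, together with the values $X(Z_{lt})$. It then only needs evaluation queries. Relative to the law of $X$ and an independent uniform list, the pair $(X,Z)$ has density
\[
\prod_{l,t}\frac{e^{\beta_lX(Z_{lt})}}{M(\beta_l)}.
\]

We compare this with a \emph{planted} experiment. First choose $Z$ uniformly among lists of distinct points. Then draw the values $X(z)$ independently, from $\mu_{\xi(z)}^{\beta_l}$ if $z=Z_{lt}$ and from $\mu_{\xi(z)}$ otherwise. At $\beta_l$, the transform of every $\mu_\xi$ equals $e^{\sigma^2\beta_l^2/2}=\overline M(\beta_l)$. A uniform list has distinct points with probability $1-o(1)$. The planted density is therefore
\[
(1+o(1))\,\mathbf 1\{Z\text{ has distinct points}\}\prod_{l,t}\frac{e^{\beta_lX(Z_{lt})}}{\overline M(\beta_l)}.
\]
If $\mathcal A$ holds and the points are distinct, the ratio of the two densities is $1+o(1)$, because $N2^{-D/4}\to0$. This event has probability $1-o(1)$ in the true experiment. Indeed, the probability that $\mathcal A$ holds and two given draws, from $r_{\beta_l}$ and $r_{\beta_{l'}}$, coincide is at most
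\[
4\cdot2^{-2D}\sum_z\E\big[e^{(\beta_l+\beta_{l'})X(z)}\big]\le4\cdot2^{-D}e^{C\sigma^2},
\]
and there are $e^{o(D)}$ pairs. The two experiments are thus $o(1)$ apart in total variation.

In the planted experiment, the law of $Z$ does not depend on the labelling. We condition on $Z$ and on the internal randomness of the algorithm. It sees at most $(m+2)N$ distinct values $X(z)$. Given the past, each has a law $\mu_{\xi(z)}^{\beta_l}$, where $l=0$ for an evaluation at a new point. We may assume $\Delta h\le1$, since otherwise there is nothing to prove. By Eq.~\eqref{eq:close} and induction over the observations, the Hellinger affinity $A=\int\sqrt{\pi\pi'}$ of the two transcript laws $\pi,\pi'$ is at least $(1-\Delta^2h^2/2)^{(m+2)N}$. Their total variation distance is at most $\sqrt{1-A^2}\le\Delta h\sqrt{(m+2)N}$.
\end{proof}

\subsection{Lower Bounds in Theorems~\ref{thm:grad}--\ref{thm:ev}}\label{app:lower}

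By Lemma~\ref{lem:good}, an algorithm that succeeds with probability $3/4$ on every regular model succeeds with probability at least $3/4-o(1)$ on each of our random models.

\medskip\noindent\textbf{Theorem~\ref{thm:grad}.} Since $\varepsilon<\rho^k$, we can choose $\eta$ small and then $b$ large so that
\[
a:=\frac{P(\alpha)^k}{1+P(\alpha)^{2bk}}>\varepsilon .
\]
Use the two labellings of type (I) with $n=1$. On $\mathcal A$, we have $G_1(\alpha)=\iota a+o(1)$, so the sign of a successful output determines $\iota$. The two output laws must then be at least $1/2-o(1)$ apart. If $N\le h^{-2}/(9(m+2))$, Lemma~\ref{lem:tv} bounds their distance by $1/3+o(1)$. Hence, for large $D$,
\[
N_{\rm grad}(D,\varepsilon)>\frac1{9(m+2)}\Big(\frac{\tau D}{2C_0k}\Big)^k .
\]

\medskip\noindent\textbf{Theorem~\ref{thm:opt}.} Fix $\eta$, $P$, $b$ and $k$, and let $n=\lfloor\sigma^2/(2C_0k^3)\rfloor$. Use labellings of type (I) with $\iota$ uniform on $\{\pm1\}^n$. On $\mathcal A$, we have $G_i(1)=\iota_ia+o(1)$ for $i\le n$, where $a\ge P(1)^k/2$.

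Suppose that $N\le h^{-2}/(100(m+2))$. Let $\widehat G_i$ be the means of the output distribution, and let $J$ count the indices $i\le n$ with $\iota_i\widehat G_i\le0$. By Lemma~\ref{lem:tv}, flipping one $\iota_i$ changes the output law by at most $1/10+o(1)$. Each index is therefore counted with probability at least $9/20-o(1)$. Since $J\le n$,
\[
\mathbb P(J\ge n/5)\ge\frac{9/20-1/5}{4/5}-o(1)=\frac5{16}-o(1).
\]
If $J\ge n/5$ and $\mathcal A$ holds, Eq.~\eqref{eq:excess} gives $\mathcal E\ge n(a-o(1))^2/10\ge cDP(1)^{2k}/k^3$. As $5/16>1/4$, the algorithm does not have the required guarantee when $\varepsilon<cP(1)^{2k}/k^3$.

The lower limit in the theorem is thus at least the largest $k$ that satisfies this inequality. As $\varepsilon\to0$, that $k$ is $(1+o(1))\log(1/\varepsilon)/(2\log(1/P(1)))$. Since $P(1)>\rho-\eta$, letting $\eta\to0$ proves the claim.

\medskip\noindent\textbf{Theorem~\ref{thm:ev}.} Fix $\eta$, $P$ and $b$. Use the two labellings of type (II), with
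\[
k=\Big\lfloor\frac{(1-\eta)\log D}{\log(1/P(1))}\Big\rfloor,\qquad n=\Big\lfloor\frac{\sigma^2}{2C_0k^3}\Big\rfloor .
\]
Then $D^{\eta-1}\le u(1)<1$. On $\mathcal A$, we have $\log p(x)=\log\overline M(1)+o(1)$. The two values of $\log\overline M(1)$ differ by
\[
n\log\frac{Q_+(1)}{Q_-(1)}\ge n\,\frac{Q_+(1)-Q_-(1)}{Q_+(1)}\ge\frac23\,n\,u(1)\ge\frac{cD^\eta}{k^3}\longrightarrow\infty .
\]
A successful output therefore determines $\iota$. As in the proof of Theorem~\ref{thm:grad}, Lemma~\ref{lem:tv} with $\Delta=n$ and $m=0$ forces $N>(nh)^{-2}/18$. The lemma applies because the logarithm of this threshold is $O((\log D)^2)$. Hence
\[
\log N_{\rm ev}(D,\varepsilon)\ge k\log\frac{\tau D}{2C_0k}-2\log D-\log18=(1-\eta-o(1))\frac{(\log D)^2}{\log(1/P(1))}.
\]
Letting $\eta\to0$ completes the proof. \qed

\section{Proofs for the Examples}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

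Adding a constant to $f$ changes neither $V$, nor $G$, nor the zeros of $M$. We therefore drop additive constants from $f$.

(a) We have $f=\frac12z^\top Az$, where $I+A$ is the posterior precision. Every eigenvalue $a$ of $A$ satisfies $|a|\le\Lambda$, and $1+\beta a\ge1/\Lambda$ for $\beta\in[0,1]$. With $\delta=1/(2\Lambda^2)$, it follows that $\re(1+\beta a)\ge1/(2\Lambda)$ on $\Omega$. Put $\Sigma_\beta=(I+\beta A)^{-1}$, which has operator norm at most $2\Lambda$. Gaussian integration gives
\[
M(\beta)=\det(I+\beta A)^{-1/2},\qquad V(\beta)=\tfrac12\operatorname{tr}\big[(A\Sigma_\beta)^2\big],\qquad G(\beta)=(\Sigma_\beta-I)_{ab}.
\]
Thus $M\ne0$, $|V|\le2\Lambda^4d$ and $|G|\le2\Lambda+1$. For real $\beta$, we have $r_\beta=\mathcal N(0,\Sigma_\beta)$, so $\E_{r_\beta}[s^4]$ is also bounded in terms of $\Lambda$.

(b) Here $f=\sum_t(a_t-a_t')$. Fix $\gamma\in[0,1]$. The law $r_\gamma$ is a Markov chain. Its kernel $\mathsf P_t(y,\md y')$ is proportional to $e^{c_t(y,y')}\pi_t(\md y')$, where $|c_t|\le\Lambda$ and the probability measure $\pi_t$ does not depend on $y$. Hence $\mathsf P_t(y,\cdot)\ge\theta\pi_t$ with $\theta=e^{-2\Lambda}$. We claim that
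\begin{equation}\label{eq:nonzero}
\E_{r_\gamma}\Big[\prod_t\big(1+\epsilon_t(z_{t-1},z_t)\big)\Big]\ne0\qquad\text{for complex functions with }|\epsilon_t|\le\eta:=\theta^2/24 .
\end{equation}

Call a complex function \emph{admissible} if it takes the value $1$ and its range has diameter at most $\theta/2$. If $w$ is admissible, the values of $\mathsf P_tw$ lie within $\theta/2$ of $1$, and their diameter is at most $(1-\theta)\theta/2$. The function $w'(y)=\int(1+\epsilon_t(y,y'))w(y')\mathsf P_t(y,\md y')$ differs from $\mathsf P_tw$ by at most $2\eta$. So $|w'|\ge1-\theta/2-2\eta>0$, and the diameter of its range is at most
\[
(1-\theta)\frac\theta2+4\eta\le\frac\theta2\Big(1-\frac\theta2-2\eta\Big).
\]
Dividing $w'$ by one of its values therefore gives an admissible function. Backward induction from $w=1$ proves Eq.~\eqref{eq:nonzero}.

Let $\beta$ and $y$ be complex with $|\beta-\gamma|\le2\delta$ and $|y|\le\delta$. If $\delta$ is small in terms of $\Lambda$, the factors $e^{(\beta-\gamma)(a_t'-a_t)}$ are within $\eta$ of $1$, even after the relevant one is multiplied by $1+ys$. Eq.~\eqref{eq:nonzero} gives $M(\beta)\ne0$ and $1+yG(\beta)\ne0$ for all such $y$. Hence $|G(\beta)|\le1/\delta$.

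On the same disc, $\re\log M\le2\Lambda d(1+2\delta)$, and at its centre $|\log M(\gamma)|\le2\Lambda d$. The Borel--Carath\'eodory inequality and Cauchy's estimates give $|V|\le Cd$ for $|\beta-\gamma|\le\delta$. Since $\gamma\in[0,1]$ was arbitrary and $|s|\le1$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:real}}\label{app:real}

Let $\sigma^2=\tau D$ and $\chi(y)=\operatorname{sign}(y)\mathbf 1\{|y|>\alpha\sigma^2/2\}$. As $\chi$ is odd, $\mu_\pm=(1\pm\chi)\varphi_{\sigma^2}$ are probability densities. For $\iota\in\{\pm1\}$, build the random model with $X(z)\sim\mu_{\iota z_1}$. Then $\overline M=e^{\sigma^2\beta^2/2}$, and
\[
\overline G_1(\alpha)=\iota\int\chi(y)\,\varphi_{\sigma^2}(y-\alpha\sigma^2)\,\md y\longrightarrow\iota .
\]
The transforms of $\mu_\pm$ have modulus at most $2e^{\sigma^2|\beta|^2/2}$, so the concentration argument of Lemma~\ref{lem:good} applies for small $\tau$. With probability $1-o(1)$, we have $M\ne0$ and $|V|\le D$ on $\Omega$, and $G_1(\alpha)=\iota+o(1)$. For real $\beta$, the bound $|G_1(\beta)|\le1$ holds automatically.

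A successful algorithm must therefore have output laws that are at least $1/2-o(1)$ apart for the two values of $\iota$. Since $m=0$, every query can be simulated by an evaluation. The total variation distance between $\mu_+$ and $\mu_-$ is $\int|\chi|\varphi_{\sigma^2}\le2e^{-\alpha^2\sigma^2/8}$. Coupling the answers one query at a time gives $2Ne^{-\alpha^2\tau D/8}\ge1/2-o(1)$. \qed

\end{document}
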